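# Microstructure noise in the continuous case: The exact cost of an unknown drift

Claude

*Autonomous unpublished manuscript*

## Abstract

The drift is usually regarded as irrelevant to the efficient estimation of integrated volatility. We show that in the minimax sense it matters at first order, and we compute its cost. The price is a continuous Itô process with bounded, mildly regular stochastic volatility, observed $n$ times with conditionally independent centered noise. The drift is restricted only through the Sharpe ratio of the price. This ratio has root mean square at most $S$ and obeys an almost sure cap, which is relaxed after $n\to\infty$. For all $S=o(n^{1/3})$, the minimax mean squared error is asymptotically $\alpha(S)n^{-1/2}$ times the usual "quasi-lower bound", where
$$\alpha(S)=\sqrt{\Lambda(1+\sqrt\Lambda)/2},\qquad \Lambda-1-\log\Lambda=S^2,\quad \Lambda\ge1 .$$
The factor exceeds 1 as soon as $S>0$, and it grows like $S^{3/2}$. When $S$ is of order $n^{1/3}$, uniform consistency is impossible. The new bound is attained by a kernel estimator which adapts to the volatility and to the noise variance, but uses $S$. An estimator which is efficient in the absence of drift cannot attain it for any fixed $S>0$.

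*Keywords:* Adaptive estimation; Drift; Efficiency; High frequency data; Microstructure; Minimax risk; Realized kernel; Relative entropy; Sharpe ratio

## 1. Introduction

We study the estimation of $C_1$, where $C_t=\int_0^t c_s\,ds$ and $c_s=\sigma_s^2$, for a price process
$$X_t=X_0+\int_0^t b_s\,ds+\int_0^t\sigma_s\,dW_s. \tag{1.1}$$
The process is observed at the times $i/n$, with a centered error of conditional variance $\gamma_t$. The standard rate is $n^{-1/4}$, and the benchmark for the asymptotic variance is
$$V=8\int_0^1c_t^{3/2}\gamma_t^{1/2}\,dt. \tag{1.2}$$
This expression comes from Gloter and Jacod [10] and Reiss [21]. Jacod and Mykland [12] call it the quasi-lower bound. They come within 7% of it by adaptive pre-averaging, and ask under which conditions it is valid. Estimators with asymptotic variance exactly (1.2) are given in [1].

The drift does not appear in (1.2). The accepted explanation is that Girsanov's theorem removes it, and that stable convergence survives an equivalent change of measure [20]. This is a statement about one fixed process. Efficiency, however, concerns a neighborhood of processes, and the drift is not known to the statistician. Absence of arbitrage does not say that the drift is smooth. It says that
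$$\mathcal E=\int_0^1\frac{b_t^2}{c_t}\,dt \tag{1.3}$$
is finite. The quantity $\sqrt{\mathcal E}$ is the Sharpe ratio of the price over the period.

The aim of this paper is to find the efficiency bound when the drift is restricted only through (1.3). Suppose that $\mathbb E\,\mathcal E\le S^2$. Let $\Lambda=\Lambda(S)\ge1$ and $\alpha(S)$ be defined by
$$\Lambda-1-\log\Lambda=S^2,\qquad \alpha(S)=\sqrt{\frac{\Lambda(1+\sqrt\Lambda)}2}. \tag{1.4}$$
Under the assumptions of Section 2, which allow stochastic volatility, leverage and price-dependent noise, we prove the following.

1. The minimax mean squared error is asymptotically $\alpha(S)V/\sqrt n$, whether $S$ is fixed or varies with $n$, as long as $S=o(n^{1/3})$. For fixed $S$ the lower bound holds even for uniformly bounded drifts. So the quasi-lower bound is the minimax bound only when $S\to0$.
2. For large $S$ the rate changes, since $\alpha(S)\sim S^{3/2}/\sqrt2$. Uniformly consistent estimation is possible if $S=o(n^{1/3})$, and impossible if $S$ is at least of order $n^{1/3}$.
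3. The optimal kernel is a damped oscillation, with a window shorter than the usual one by the factor $\Lambda^{-1/4}$. Adapting to $c_t$ and $\gamma_t$ costs nothing. Adapting to $S$ without loss is impossible.

These are minimax statements, and the least favorable drift depends on $n$. It creates a faint autocorrelation of returns, of unknown sign, at the time scale of the smoothing window. The central limit theorems for a fixed process are not contradicted. The effect is nevertheless of practical size: a daily Sharpe ratio of 0.074, or about 1.2 per year, already costs as much as the 7% of [12].

The effect of a large or exploding drift on particular estimators is studied in [5,16]. Uniform rates over classes of semimartingales with jumps are studied in [13], and characteristics which react to the price appear, in a different problem, in [19]. To our knowledge, the dependence of the efficiency bound on the drift has not been determined before.

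Several of our tools are borrowed. The estimator is a flat-top realized kernel [3], tuned block by block from earlier data as in [12]. Trading variance against a worst-case bias is classical [7], also for locally misspecified models [2,4], and robust filtering under an entropy constraint is treated in [18]. The lower bound uses the trigonometric diagonalization of [10], the drift representation of [8], and the van Trees inequality [9].

Section 2 gives the assumptions and Section 3 explains the origin of (1.4). The estimator is constructed in Section 4, and the lower bounds are stated in Section 5. Section 6 gives numerical values. The proofs are in the Appendix.

## 2. Assumptions, and background on the Sharpe ratio

### 2.1. Setting

The process (1.1) is defined on a filtered space $(\Omega^{(0)},\mathcal F^{(0)},(\mathcal F^{(0)}_t),\mathbb P^{(0)})$, with $b$ and $\sigma>0$ progressively measurable. We observe
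$$Z_i=X_{i/n}+Y_i,\qquad i=0,\dots,n .$$
The noise has the structure introduced in [11] and used in [12].

**Assumption (N).** Conditionally on $\mathcal F^{(0)}$, the variables $Y_i$ are independent, with laws $Q_{i/n}(\omega^{(0)},dy)$. The kernel $Q_t$ is $\mathcal F^{(0)}_t$-measurable and has mean zero. Its variance is $\gamma_t$. □

We let $\mathcal F_t$ be generated by $\mathcal F_t^{(0)}$ and the $Y_i$ with $i/n\le t$. Then $W$ is an $(\mathcal F_t)$-Brownian motion. Uniform statements require uniform bounds, which we express through a constant $K\ge2$.

**Assumption (L-$K$).** We have $1/K\le c_t\le K$, $\ 1/K\le\gamma_t\le K$ and $\int y^4Q_t(dy)\le K$. There is a non-random set of at most $K$ times such that, whenever $[s,t]$ contains none of them,
$$\mathbb E\big(|c_t-c_s|^2+|\gamma_t-\gamma_s|^2\big)\le K|t-s|. \quad\square \tag{2.1}$$

This is a weak form of the localized assumptions of [12]. It permits leverage and volatility jumps.

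### 2.2. The restriction on the drift

**Assumption (D-$S$-$K$).** The variable (1.3) satisfies
$$\mathbb E\,\mathcal E\le S^2,\qquad \mathcal E\le KS^2 . \quad\square \tag{2.2}$$

The first condition is the essential one. The number $\mathbb E\,\mathcal E/2$ is the largest expected logarithmic growth available to a trader who sees $X$ and trades it without frictions [14]. It is also the relative entropy of $\mathbb P$ with respect to the measure under which the drift is removed. Restrictions of this kind are known in finance as good-deal bounds [6].

The second condition is a uniform integrability requirement, and $K$ will be sent to infinity after $n$. No regularity of $t\mapsto b_t$ is assumed.

We write $\mathcal P(S,K)$ for the class of models satisfying the three assumptions, and $\mathcal P(S,K,v)$ for those in which also $V\le v$ almost surely. The minimax risk is
$$\mathcal R_n(S,K,v)=\inf_{T}\ \sup_{\mathbb P\in\mathcal P(S,K,v)}\mathbb E(T-C_1)^2, \tag{2.3}$$
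where $T$ ranges over all estimators based on $Z_0,\dots,Z_n$.

## 3. The drift and optimality

This section is motivation. The proofs do not rely on its heuristic arguments.

### 3.1. General considerations

Take $c$ and $\gamma$ constant, and consider a realized kernel with weight function $k$ and a window of $1/p$ observations. Without drift, its variance is approximately [3]
$$4\Big(\frac{c^2}{np}\int_0^\infty k^2+2c\gamma p\int_0^\infty k'^2+n\gamma^2p^3\int_0^\infty k''^2\Big). \tag{3.1}$$
The first term is the variance of $G=2\int u_t\,dX_t$, where $u_t$ is a weighted sum of recent increments of $X$. The other two terms involve the noise.

A drift adds $2\int u_tb_t\,dt$ to $G$. With the usual window, $u_t$ is of order $n^{-1/4}$ and oscillates quickly. The integral therefore averages out for any fixed $b$. It does not average out when $b_t$ is correlated with $u_t$, and it is then of the same order as the whole estimation error.

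### 3.2. The optimal kernel under constant coefficients

By Girsanov's theorem, (2.2) allows the law of $G$ to move by $S^2/2$ in relative entropy. Within that distance of $\mathcal N(0,1)$, the law with the largest second moment is $\mathcal N(0,\Lambda)$, with $\Lambda$ given by (1.4). Under (N), the drift cannot respond to the noise. So only the first term of (3.1) is multiplied by $\Lambda$.

Minimizing the resulting expression leads to
$$k''+2\zeta k'+k=0,\quad k(0)=1,\quad k'(0)=0,\qquad \zeta=\sqrt{\frac{1+\Lambda^{-1/2}}2}, \tag{3.2}$$
and to $p=\Lambda^{1/4}\sqrt{c/(n\gamma)}$. Explicitly, with $\omega=\sqrt{1-\zeta^2}$,
$$k(x)=e^{-\zeta x}\Big(\cos\omega x+\zeta\,\frac{\sin\omega x}{\omega}\Big).$$
The minimum is $\zeta\Lambda^{3/4}V/\sqrt n$, and $\zeta\Lambda^{3/4}=\alpha(S)$. When $S=0$ we recover the kernel $(1+x)e^{-x}$ of [3]; see [15] for its pre-averaging counterpart.

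It remains to attain this value when $c_t$ and $\gamma_t$ are random and unknown, and to show that no estimator of any form does better.

## 4. Adaptive estimation

Let $S_n=o(n^{1/3})$. Put $\Lambda=\Lambda(S_n)$, let $\zeta$ and $k$ be as in (3.2), and set
$$r=r_n=\frac{\Lambda^{3/4}}{\sqrt n},\qquad p_0=\frac{\Lambda^{1/4}}{\sqrt n},\qquad L=\lceil\sqrt n\,\log^2n\rceil .$$
Since $1+S^2\le\Lambda(S)\le2(1+S^2)$, we have $r\to0$. Note that $\alpha(S_n)/\sqrt n=\zeta r$ and $1/\sqrt2<\zeta\le1$.

For $p>0$, let $k_l=k(lp)$ if $0\le l<L$, and $k_l=0$ if $l\ge L$. Put
$$a_l=k_{l-1}-k_l\quad(l\ge1),\qquad A_i=\sum_{l=1}^La_lZ_{i-l}.$$
The weights $a_l$ add up to 1, so $A_i$ is an average of past prices. For a stretch of indices $I=\{i',\dots,i''\}$, define
$$\widehat C(I,p)=\sum_{i=i'+L+1}^{i''}(A_i-A_{i-1})(2Z_i-A_i-A_{i-1}). \tag{4.1}$$
This uses only the observations in $I$. By summation by parts, it is a flat-top realized kernel with a particular treatment of the end points.

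Split $\{0,\dots,n\}$ into $N=\lceil r^{-1/8}\rceil$ consecutive blocks whose sizes differ by at most one. Let $I_j'$ consist of the first $\lceil nr^{3/4}\rceil$ indices of block $j$, and $I_j$ of the others. The definitions make sense for all large $n$.

**(1) First step: local estimation.** Let $\widehat c_j$ and $\widehat\gamma_j$ be the projections on $[1/K,K]$ of
$$r^{-3/4}\,\widehat C(I'_j,p_0)\qquad\text{and}\qquad\frac1{2(|I'_j|-1)}\sum_{i:\ i-1,\,i\in I_j'}(Z_i-Z_{i-1})^2 .$$

**(2) Second step: global estimation.** Set $p_j=p_0\sqrt{\widehat c_j/\widehat\gamma_j}$ and
$$\widehat C^n=\sum_{j=1}^N\big(\widehat C(I_j',p_0)+\widehat C(I_j,p_j)\big). \tag{4.2}$$

**Theorem 4.1.** *Let $S_n=o(n^{1/3})$, and fix $K$ and $v>0$. Then*
$$\limsup_{n\to\infty}\ \frac{\sqrt n}{\alpha(S_n)}\ \sup_{\mathbb P\in\mathcal P(S_n,K,v)}\mathbb E(\widehat C^n-C_1)^2\le v. \tag{4.3}$$
*More generally, let $S_n'$ be such that $\Lambda(S_n')/\Lambda(S_n)$ is bounded. With $\nu_1=\zeta/2+1/(8\zeta)$ and $\nu_2=\zeta-\nu_1$, we have*
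$$\sup_{\mathbb P\in\mathcal P(S'_n,K,v)}\mathbb E(\widehat C^n-C_1)^2\le r_n\Big(\Big(\nu_1\frac{\Lambda(S_n')}{\Lambda(S_n)}+\nu_2\Big)v+o(1)\Big). \tag{4.4}$$

**Remark 4.2.** The estimator does not depend on $v$, and it uses $K$ only to truncate the preliminary estimates. It thus attains $\alpha(S_n)V/\sqrt n$ locally around every volatility path at once. As in [12], the risk is a constant times the bound, and the constant does not depend on the path. □

**Remark 4.3.** If the estimator is tuned for $S_n=0$ while the true ratio is a fixed $S$, then (4.4) gives the factor $(3+5\Lambda(S))/8$ in place of $\alpha(S)$. □

## 5. Optimality properties of the adaptive procedure

The lower bound is local, and it holds for Gaussian noise and non-random volatility.

**Theorem 5.1.** *Let $c^0,\gamma^0$ be positive continuous functions on $[0,1]$, let $V^0$ be the corresponding value of (1.2), and let $\varepsilon>0$. There is a $K$ such that, for every sequence $S_n=o(n^{1/3})$ and all estimators $T_n$,*
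$$\liminf_{n\to\infty}\ \frac{\sqrt n}{\alpha(S_n)}\ \sup_{\mathbb P}\ \mathbb E(T_n-C_1)^2\ge(1-\varepsilon)V^0 .$$
*The supremum is over those $\mathbb P\in\mathcal P(S_n,K)$ for which $c$ and $\gamma$ are non-random and uniformly within $\varepsilon$ of $c^0$ and $\gamma^0$, the drift is càdlàg, and the noise is Gaussian and independent of $X$.*

*If $c^0,\gamma^0$ are constant, one may take $c,\gamma$ constant. If $S_n=S$ is fixed, one may also require $|b_t|\le\overline K$, for some $\overline K$ not depending on $n$.*

Combining the two theorems gives the main result.

**Corollary 5.2.** *Let $v>0$.*

*(a) If $S_n=o(n^{1/3})$, then*
$$\lim_{K\to\infty}\liminf_{n\to\infty}\frac{\sqrt n\,\mathcal R_n(S_n,K,v)}{\alpha(S_n)\,v}=\lim_{K\to\infty}\limsup_{n\to\infty}\frac{\sqrt n\,\mathcal R_n(S_n,K,v)}{\alpha(S_n)\,v}=1 .$$

*(b) For all large $K$, if $\liminf_n S_n/n^{1/3}>0$, then $\liminf_n\mathcal R_n(S_n,K,v)>0$.*

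One might hope to estimate $S$ and so avoid choosing it. The next theorem shows that the loss in Remark 4.3 is shared by every estimator which is efficient in the classical sense.

**Theorem 5.3.** *Fix constants $c,\gamma>0$, and let $V=8c^{3/2}\gamma^{1/2}$. Let $\mathbb P_{n,h}$ be the model with $X=(c+hn^{-1/4})^{1/2}W$ and independent $\mathcal N(0,\gamma)$ noise. Suppose that, for all $h\in\mathbb R$ and $m>0$,*
$$\limsup_{n\to\infty}\ \mathbb E_{n,h}\big(m\wedge\sqrt n\,(T_n-C_1)^2\big)\le V. \tag{5.1}$$
*Then, for every $S>0$,*
$$\lim_{K\to\infty}\liminf_{n\to\infty}\ \sqrt n\,\sup_{\mathbb P}\mathbb E(T_n-c)^2\ \ge\ \frac{3+5\Lambda(S)}8\,V\ >\ \alpha(S)V,$$
*where the supremum is over the $\mathbb P\in\mathcal P(S,K)$ with $c_t\equiv c$ and independent $\mathcal N(0,\gamma)$ noise.*

Finally, the exponent $3/2$ depends on Assumption (N). If the drift may respond to past observation errors, the risk is at least of order $S^2/\sqrt n$.

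**Proposition 5.4.** *Fix $c,\gamma,\varepsilon>0$ and $K>4$, and let $V=8c^{3/2}\gamma^{1/2}$. Consider the models with constant volatility in $[c-\varepsilon,c+\varepsilon]$ and i.i.d. $\mathcal N(0,\gamma)$ errors independent of $(X_0,W)$, in which $b_t$ satisfies (2.2) but may depend on the errors observed up to time $t$. If $0<S_n=o(n^{1/4})$, the minimax mean squared error over these models is at least*
$$\big(1-4/K-o(1)\big)\,\frac{S_n^2V}{2\sqrt n}.$$

## 6. A numerical illustration

Table 1 evaluates the asymptotic formulas. No simulation is involved.

**Table 1.** Minimax risk, and risk of the estimator tuned for zero drift, as multiples of $V/\sqrt n$. The last column compares the optimal window with the usual one.

| $S$ | $\Lambda$ | $\alpha(S)$ | $(3+5\Lambda)/8$ | $\Lambda^{-1/4}$ |
|---|---|---|---|---|
| 0 | 1 | 1 | 1 | 1 |
| 0.1 | 1.148 | 1.091 | 1.093 | 0.97 |
| 0.5 | 1.883 | 1.494 | 1.552 | 0.85 |
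| 1 | 3.146 | 2.089 | 2.341 | 0.75 |
| 2 | 6.937 | 3.550 | 4.711 | 0.62 |
| 5 | 29.38 | 9.712 | 18.74 | 0.43 |
| 10 | 105.7 | 24.41 | 66.41 | 0.31 |

First, the cost is linear in $S$ near zero, since $\alpha(S)=1+\frac{5\sqrt2}{8}S+O(S^2)$. The constant 1.0666 of the triangular weight function in [12] is reached at $S\approx0.074$.

Second, for small $S$ the loss is real but retuning recovers almost none of it. For large $S$ retuning matters a great deal. Recall that $S$ refers to frictionless trading on the unobserved price, so it may be much larger than the Sharpe ratios that investors realize.

## 7. Conclusion

When the drift is restricted only through the Sharpe ratio, the efficiency bound for integrated volatility is the quasi-lower bound multiplied by $\alpha(S)$. This holds on the whole range $S=o(n^{1/3})$, and the bound is attained adaptively in the volatility and the noise variance.

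We have not found the exact constant when the drift is constrained only by a given bound on $\sup_t|b_t|$, or when it responds to the noise. It also remains to determine how closely a single estimator can approach $\alpha(S)$ for several values of $S$.

## Appendix. The proofs

We write $\mu=b/\sigma$, so that $dX=\sigma(dW+\mu\,dt)$ and $\mathcal E=\int_0^1\mu^2dt$. Relative entropy is denoted by $\mathrm{KL}$.

### A.1. An entropy inequality

**Lemma A.1.** *Let $H$ be progressively measurable, with $\int_0^1H^2dt\le w$ for a constant $w>0$. If $\mathcal E$ is bounded and $\mathbb E\,\mathcal E\le S^2$, then $G=\int_0^1H(dW+\mu\,dt)$ satisfies $\mathbb EG^2\le\Lambda(S)\,w$.*

**Proof.** For $S=0$ this is Itô's isometry. Otherwise, let $\widetilde{\mathbb P}$ have density $\exp(-\int\mu\,dW-\mathcal E/2)$ with respect to $\mathbb P$. Then $\mathrm{KL}(\mathbb P|\widetilde{\mathbb P})=\mathbb E\,\mathcal E/2$, and $W+\int\mu\,dt$ is a $\widetilde{\mathbb P}$-Brownian motion.

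Hence $\widetilde{\mathbb E}e^{yG}\le e^{y^2w/2}$ for all real $y$. Averaging over $y\sim\mathcal N(0,2t)$ gives $\widetilde{\mathbb E}e^{tG^2}\le(1-2tw)^{-1/2}$ when $2tw<1$. The variational inequality for relative entropy now yields
$$t\,\mathbb EG^2\le\tfrac12S^2-\tfrac12\log(1-2tw).$$
Take $2tw=1-1/\Lambda(S)$, and use $S^2+\log\Lambda(S)=\Lambda(S)-1$. □

### A.2. Estimates for a single stretch

In this subsection and the next, the model belongs to $\mathcal P(S_n',K,v)$ and $\Lambda=\Lambda(S_n)$. The constants $K'$ depend only on $K$ and on the bound for $\Lambda(S_n')/\Lambda$. All $o$ and $O$ terms are uniform over the class. We have
$$n^{-1/2}\le r\to0,\quad np_0=\frac\Lambda r,\quad p_0=\frac r{\sqrt\Lambda},\quad np_0^3=r,\quad \mathcal E+\int_0^1b^2dt\le K'\Lambda\le K'nr^2. \tag{A.1}$$
In particular, Itô's isometry and the Cauchy–Schwarz inequality give, for any progressively measurable $H$,
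$$\mathbb E\Big(\int H(dW+\mu\,dt)\Big)^2\le K'\Lambda\ \mathbb E\int H^2dt. \tag{A.2}$$

Multiplying (3.2) by $k'$, $k$ and $k''$ in turn and integrating, we obtain
$$\int_0^\infty k'^2=\int_0^\infty k''^2=\kappa_1:=\frac1{4\zeta},\qquad\int_0^\infty k^2=\kappa_0:=\zeta+\frac1{4\zeta}.$$
The function $k$ and its first three derivatives are $O(e^{-x/2})$, uniformly in $\zeta$.

Put $a_0=0$ and $d_l=a_l-a_{l-1}$, and let $p\in[p_0/K,Kp_0]$. Then $p\to0$, and $e^{-Lp/4}$ is smaller than any power of $1/n$, so the truncation at $L$ is negligible. Using also $k'(0)=0$, we get, uniformly in $p$,
$$\begin{gathered}|k_l|+|a_l|/p+|d_l|/p^2\le K'e^{-lp/4},\\ p\sum k_l^2=\kappa_0+o(1),\qquad p^{-1}\sum a_l^2=\kappa_1+o(1),\qquad p^{-3}\sum d_l^2=\kappa_1+o(1).\end{gathered} \tag{A.3}$$

Let $I=\{i',\dots,i''\}$ with $i''>i'+L$. Let $p\in[p_0/K,Kp_0]$ be a function of the $Z_i$ with $i<i'$. Write $t_I=(i''-i')/n$ and $C(I)=C_{i''/n}-C_{i'/n}$. Sums over $i$ run over $i'+L<i\le i''$, and time integrals run over $\mathcal T(I)=((i'+L)/n,\,i''/n]$.

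Let $\Delta_i$ denote the increment over $((i-1)/n,i/n]$, let $M=\int\sigma\,dW$, and let $\bar b_i=\Delta_iX-\Delta_iM$. By (A.1), $\sum_{i=1}^n\bar b_i^2\le K'r^2$.

Split $A_i=A_i^X+A_i^Y$ according to $Z=X+Y$. Set $U_i=X_{i/n}-A_i$, and $u_t=X_t-A^X_{i-1}$ for $t\in((i-1)/n,i/n]$. Itô's formula gives
$$(A_i-A_{i-1})(2X_{i/n}-A_i-A_{i-1})=\Delta_iC+2\int_{(i-1)/n}^{i/n}(X_t-A_{i-1})\,dX_t+U_{i-1}^2-U_i^2 .$$
Therefore
$$\widehat C(I,p)-C(I)=G(I)+R(I)+B(I), \tag{A.4}$$
where
$$\begin{aligned}G(I)&=2\int u_t\,dX_t,\\ R(I)&=-2\sum_iA^Y_{i-1}\Delta_iX+2\sum_iY_i(A_i-A_{i-1}),\\ B(I)&=U_{i'+L}^2-U_{i''}^2-(C_{(i'+L)/n}-C_{i'/n}).\end{aligned}$$

We have $X_{i/n}-A_i^X=\sum_{l\ge0}k_l\Delta_{i-l}X$. Hence $u_t=\int_{i'/n}^t\psi(t,s)\,dX_s$, for an $\mathcal F_{i'/n}$-measurable kernel $\psi$ which vanishes when $t-s>(L+1)/n$ and satisfies
$$|\psi(t,s)|\le K'e^{-(t-s)\Lambda/(K'r)},\qquad\int\psi(t,s)^2ds=\frac{\kappa_0+o(1)}{np}. \tag{A.5}$$
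Write $u=u^M+u^b$ for the martingale and drift contributions. The Burkholder, Cauchy–Schwarz and Young inequalities give, respectively,
$$\|u_t^M\|_4^2\le K'r/\Lambda,\qquad|u_t^b|^2\le K'r,\qquad\int(u^b_t)^2dt\le K'r^2/\Lambda. \tag{A.6}$$
The envelope in (A.5) is common to all stretches, so the last bound also holds for the integral over a union of disjoint stretches.

**Lemma A.2.** *We have $\|B(I)\|_2\le K'(r+L/n)$ and $\|R(I)\|_2=\rho(I)^{1/2}+O(r)$, where*
$$\rho(I)=4\,\mathbb E\sum_i\Big(\Delta_iC\sum_la_l^2\gamma_{(i-1-l)/n}+\gamma_{i/n}\sum_ld_l^2\gamma_{(i-l)/n}+\gamma_{i/n}\Big(\sum_la_l\Delta_{i-l}M\Big)^2\Big).$$
*Moreover $\rho(I)\le K'rt_I$, and*
$$\|\widehat C(I,p)-C(I)\|_2\le K'\big(\sqrt{rt_I}+r+L/n\big). \tag{A.7}$$

**Proof.** Let $\mathcal H_I$ be generated by $\mathcal F^{(0)}$ and the $Y_i$ with $i\notin I$. Given $\mathcal H_I$, the value of $p$ is fixed, and the $Y_i$ with $i\in I$ are independent and centered, with bounded fourth moments. So $\|A_i^Y\|_4^2\le K'p_0\le K'r$. The variable $X_{i/n}-A_i^X$ obeys the same bounds as $u_t$ in (A.6). This gives the estimate for $B(I)$.

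The sum $\sum_iA^Y_{i-1}\bar b_i$ is linear in the noise. By Young's inequality, its conditional second moment given $\mathcal H_I$ is at most $K'(\sum|a_l|)^2\sum\bar b_i^2\le K'r^2$.

The rest of $R(I)$ is the sum of the terms $-2A_{i-1}^Y\Delta_iM$ and $2Y_i(A_i-A_{i-1})$. Taken in this order for each $i$, they are martingale differences. The second moment of their sum is therefore
$$4\,\mathbb E\sum_i\big((A_{i-1}^Y)^2\Delta_iC+\gamma_{i/n}(A_i-A_{i-1})^2\big).$$
Now $A_i-A_{i-1}=\sum_la_l\Delta_{i-l}X+\sum_ld_lY_{i-l}$. Conditioning on $\mathcal H_I$ gives the expression $\rho(I)$, with $X$ in place of $M$. Replacing $X$ by $M$ changes its square root by $O(r)$, by the Minkowski and Young inequalities.

By (A.3), $\rho(I)\le K't_I(p_0+np_0^3)\le K'rt_I$. Finally, (A.2) and (A.6) give $\mathbb EG(I)^2\le K'(rt_I+r^2)$, and (A.7) follows. □

### A.3. Proof of Theorem 4.1

It suffices to prove (4.4), since $\nu_1+\nu_2=\zeta$. We use $N\to\infty$, $Nr\to0$ and $NL/n=o(\sqrt r)$, which follow from $n^{-1/2}\le r\to0$.

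**(1) The preliminary estimators.** Call a block *good* if its time interval contains none of the exceptional times of (L-$K$). At most $K$ blocks are not good. Let $c_{(j)}$ and $\gamma_{(j)}$ be the values of $c$ and $\gamma$ at the start of block $j$. On a good block,
$$\mathbb E\big(|c_t-c_{(j)}|^2+|\gamma_t-\gamma_{(j)}|^2\big)\le K'/N. \tag{A.8}$$
By (A.7),
$$r^{-3/4}\|\widehat C(I_j',p_0)-C(I_j')\|_2\le K'\big(r^{1/8}+Lr^{-3/4}/n\big)\to0 .$$
So $\widehat c_j-c_{(j)}\to0$ in $\mathbb L^1$, uniformly over good blocks.

The same holds for $\widehat\gamma_j-\gamma_{(j)}$. Indeed, given $\mathcal F^{(0)}$, the variables $(Y_i-Y_{i-1})^2$ are 1-dependent, with bounded variances and means $\gamma_{i/n}+\gamma_{(i-1)/n}$. The terms involving $X$ are negligible, because $\mathbb E\sum_{i=1}^n(\Delta_iX)^2\le K'$ and $|I_j'|\to\infty$.

Put $p_j^*=p_0\sqrt{c_{(j)}/\gamma_{(j)}}$. The ratio $p_j/p_j^*$ is bounded above and below, and tends to 1 in probability, uniformly over good blocks.

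**(2) Reduction to two terms.** Let $G=\sum_jG(I_j)$ and $R=\sum_jR(I_j)$. The stretches leave fewer than $2N$ sampling intervals uncovered. Hence (A.4) and Lemma A.2 give
$$\|\widehat C^n-C_1-G-R\|_2\le K'N\big(r^{7/8}+L/n\big)=o(\sqrt r).$$

Let $\mathcal H$ be generated by $\mathcal F^{(0)}$ and the $Y_i$ with $i\in\bigcup_jI_j'$. All the $p_j$ are $\mathcal H$-measurable, and so is $G$. Each $R(I_j)$ is a sum of terms which are linear in the noise on $I_j$, or bilinear in two distinct errors on $I_j$. Given $\mathcal H$, the $R(I_j)$ are therefore independent and centered, and
$$\mathbb E(G+R)^2=\mathbb EG^2+\sum_j\mathbb ER(I_j)^2. \tag{A.9}$$

**(3) The noise term.** By Lemma A.2 and $Nr\to0$, the last sum is $\sum_j\rho(I_j)+o(r)$. The blocks which are not good contribute $O(r/N)$.

On a good block, replace $c_t,\gamma_t$ by $c_{(j)},\gamma_{(j)}$ in $\rho(I_j)$, using (A.8). For the third term, first replace $\gamma_{i/n}$, by the Cauchy–Schwarz and Burkholder inequalities, and then apply Itô's isometry. With (A.3) and step (1), we get
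$$\rho(I_j)=\frac{4\kappa_1}N\,\mathbb E\big(2c_{(j)}\gamma_{(j)}p_j^*+n\gamma_{(j)}^2p_j^{*3}\big)+o(r/N).$$
By (A.1), the variable inside the expectation equals $r(1+2\Lambda^{-1/2})c_{(j)}^{3/2}\gamma_{(j)}^{1/2}$. Also $\kappa_1(1+2\Lambda^{-1/2})/2=\nu_2$, by (3.2). Using (A.8) again for the Riemann sum,
$$\sum_j\mathbb ER(I_j)^2=r\big(\nu_2\,\mathbb EV+o(1)\big). \tag{A.10}$$

**(4) The price term.** We have $G=\int H(dW+\mu\,dt)$, where $H=2\sigma u$ on $\bigcup_j\mathcal T(I_j)$ and $H=0$ elsewhere. We claim that
$$\mathbb E\Big|\frac\Lambda r\int_0^1H^2dt-\nu_1V\Big|\to0. \tag{A.11}$$
By (A.6), we may replace $u$ by $u^M$ and discard the blocks which are not good. On a good block, let $\bar u_t=\int\psi(t,s)\,dW_s$. By (A.5), (A.6) and (A.8),
$$\mathbb E\big|c_t(u_t^M)^2-c_{(j)}^2\bar u_t^2\big|\le K'N^{-1/2}\,r/\Lambda .$$

Given the past at the start of $I_j$, the process $\bar u$ is centered Gaussian, with variance $(\kappa_0+o(1))/(np_j)$. Its values at times more than $(L+1)/n$ apart are independent. The conditional standard deviation of $\int_{\mathcal T(I_j)}\bar u_t^2\,dt$ is thus at most $K'(r/\Lambda)\sqrt{L/(nN)}$, which is $o(r/(\Lambda N))$.

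Up to an $\mathbb L^1$ error of this last order, block $j$ therefore contributes to $\int H^2dt$ the amount
$$\frac{4\kappa_0c_{(j)}^2}{Nnp_j^*}=\frac r\Lambda\cdot\frac{4\kappa_0}N\,c_{(j)}^{3/2}\gamma_{(j)}^{1/2}.$$
Since $\kappa_0/2=\nu_1$, this proves (A.11).

Let $w=\nu_1vr/\Lambda$, and split $G$ at the time when $\int_0^tH^2ds$ reaches $w$. Apply Lemma A.1 to the first part and (A.2) to the second:
$$\|G\|_2\le\sqrt{\Lambda(S_n')\,w}+\Big(K'\Lambda\ \mathbb E\Big(\int_0^1H^2dt-w\Big)^+\Big)^{1/2}.$$
The last term is $o(\sqrt r)$, by (A.11) and $V\le v$. Together with (A.9) and (A.10), this gives (4.4). □

### A.4. Construction of the least favorable drift

Let $\mathbb W$ be Wiener measure, with canonical process $\widetilde W$ and canonical filtration $(\mathcal G_t)$. For each $n$, let $(\varphi_q)$ be a finite orthonormal family of right-continuous step functions in $L^2[0,1]$, bounded uniformly in $n$ and $q$. Put $\xi_q=\int\varphi_q\,d\widetilde W$.

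Suppose that $S_n\ge s_0>0$, and let $\Lambda=\Lambda(S_n)$. Let $\delta_q$ be real numbers, depending on $n$, with
$$\tfrac12\sum_q\delta_q^2\to1,\qquad\sqrt\Lambda\,\max_q|\delta_q|\to0. \tag{A.12}$$
Fix $\varepsilon\in(0,1/2)$, and set
$$\Lambda'=1+(1-\varepsilon)(\Lambda-1),\qquad\eta=\min(\varepsilon,\ \varepsilon s_0^2/8).$$

Choose a compactly supported $C^1$ density $f_2$ with mean 0, variance 1, Fisher information $I(f_2)\le1+\eta$, and entropy at least $\frac12\log(2\pi e)-\eta$. A smooth truncation of the standard normal density, rescaled, will do.

Let $y$ have density $f_2$, and put $g=\sqrt{\Lambda'-1}\,y$. Let $\mathbb Q_g$ have density
$$D_g=\prod_q(1+g\delta_q)^{-1/2}\exp\Big(\frac{g\delta_q\,\xi_q^2}{2(1+g\delta_q)}\Big)$$
with respect to $\mathbb W$. Under $\mathbb Q_g$, the $\xi_q$ are independent $\mathcal N(0,1+g\delta_q)$. Let $\mathbb Q$ be the mixture of the $\mathbb Q_g$ over $y$, and let $D$ be its density.

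**Lemma A.3.** *For each $K$ and all large $n$, there is a law $\mathbb Q^K$ within total variation distance $2/K$ of $\mathbb Q$, with the following property. Under $\mathbb Q^K$ we have $\widetilde W=W+\int\mu\,dt$, where $W$ is a $(\mathcal G_t)$-Brownian motion, $\mu$ is adapted and càdlàg, and $\mathcal E=\int_0^1\mu^2dt$ satisfies (2.2) with $S=S_n$. If $S_n$ is bounded, $\mu$ can be taken bounded uniformly in $n$. All this is uniform over families of arrays for which (A.12) holds uniformly.*

**Proof.** (1) We first bound the entropy. We have
$$\mathrm{KL}(\mathbb Q_g|\mathbb W)=\tfrac12\sum_q\big(g\delta_q-\log(1+g\delta_q)\big)=(1+o(1))\,g^2/2 .$$
The average of this over $g$ equals $\mathrm{KL}(\mathbb Q|\mathbb W)+\mathcal I$, where $\mathcal I$ is the mutual information between $g$ and $\xi$.

Given $g$, the statistic $\widehat g=\sum\delta_q(\xi_q^2-1)/\sum\delta_q^2$ has mean $g$ and variance $1+o(1)$. So $(\Lambda'-1)\widehat g/\Lambda'$ estimates $g$ with mean squared error $(1+o(1))(\Lambda'-1)/\Lambda'$. The conditional entropy of $g$ given $\xi$ is at most that of a normal law with this variance. Hence $\mathcal I\ge\frac12\log\Lambda'-\eta-o(1)$.

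The function $x\mapsto x-1-\log x$ is convex and vanishes at 1, and $\Lambda/S_n^2$ is bounded. So, for large $n$,
$$2\,\mathrm{KL}(\mathbb Q|\mathbb W)\le\Lambda'-1-\log\Lambda'+2\eta+o(\Lambda)\le(1-\varepsilon/2)S_n^2. \tag{A.13}$$

(2) Let $D(t)=\mathbb E_{\mathbb W}(D\mid\mathcal G_t)$. The Clark–Ocone formula gives $dD(t)=D(t)\mu_t\,d\widetilde W_t$, with
$$\mu_t=\sum_q\varphi_q(t)\ \mathbb E_{\mathbb Q}\Big(\frac{g\delta_q\,\xi_q}{1+g\delta_q}\ \Big|\ \mathcal G_t\Big), \tag{A.14}$$
where the expectation refers to the joint law of $g$ and $\widetilde W$. This process is càdlàg. By Girsanov's theorem it is the drift of $\widetilde W$ under $\mathbb Q$, and $\mathbb E_{\mathbb Q}\int\mu^2dt=2\,\mathrm{KL}(\mathbb Q|\mathbb W)$; see [8].

Let $\tau$ be the first time at which $\int_0^t\mu^2ds$ reaches $KS_n^2$, with $\tau=1$ if there is none. Let $\mathbb Q'$ have density $D(\tau)$. Its drift is $\mu1_{[0,\tau)}$, and it coincides with $\mathbb Q$ on $\mathcal G_\tau$. Under $\mathbb Q'$ we thus have $\mathcal E\le KS_n^2$ and $\mathbb E\,\mathcal E\le(1-\varepsilon/2)S_n^2$. By Markov's inequality, the distance between $\mathbb Q'$ and $\mathbb Q$ is at most $\mathbb Q(\tau<1)\le1/K$. This proves the first claim, with $\mathbb Q^K=\mathbb Q'$.

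(3) Suppose that $S_n$ is bounded. Given $g$, the variable $\sum_q\varphi_q(t)g\delta_q\xi_q/(1+g\delta_q)$ is centered Gaussian with bounded variance. By (A.14) and Jensen's inequality, $\mathbb E_{\mathbb Q}\mu_t^4$ is bounded uniformly in $n$ and $t$.

Let $\mathbb Q^K$ be the law whose drift is the path functional $\mu1_{[0,\tau)}$, truncated to $[-m,m]$. Then
$$\mathrm{KL}(\mathbb Q'|\mathbb Q^K)\le\frac1{2m^2}\sup_t\mathbb E_{\mathbb Q}\mu_t^4 .$$
By Pinsker's inequality, we can choose $m$, independently of $n$, so that the two laws are within distance $\varepsilon/(2K)$. Under $\mathbb Q^K$ we still have $\mathcal E\le KS_n^2$. Also $\mathbb E\,\mathcal E\le(1-\varepsilon/2)S_n^2+KS_n^2\,\varepsilon/(2K)=S_n^2$. □

### A.5. Proofs of Theorem 5.1 and Corollary 5.2

We may take $\varepsilon$ small, and it is enough to obtain the factor $1-5\varepsilon$. Passing to subsequences, we may assume that either $S_n\ge s_0>0$ or $S_n\to0$.

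In the first case, take $\Lambda'$ as in Section A.4. In the second, take $\Lambda'=1$, $g=0$ and no drift, and omit the parameter $y$ below. Let $r'$ and $\zeta'$ correspond to $\Lambda'$. The function $\Lambda\mapsto\alpha/\Lambda$ is decreasing, and $\Lambda'\ge(1-\varepsilon)\Lambda$ for large $n$. So in both cases
$$\zeta'r'\ge(1-\varepsilon)\,\alpha(S_n)/\sqrt n. \tag{A.15}$$

**(1) Diagonalization.** Divide $[0,1]$ into $J$ blocks, the $j$th consisting of $m_j$ sampling intervals, with $m_j/n\to1/J$. Let $c_j=c^0(j/J)$ and $\gamma_j=\gamma^0(j/J)$. Take $J$ so large that the corresponding step functions are within $\varepsilon/2$ of $c^0$ and $\gamma^0$ for large $n$, and that
$$V_J:=\frac8J\sum_jc_j^{3/2}\gamma_j^{1/2}\ge(1-\varepsilon)V^0 .$$
In the constant case, take $J=1$. Let $X_0=0$, and let the noise be independent $\mathcal N(0,\gamma_j)$ on block $j$.

We give the statistician the exact values of $X$ at the end points of the blocks, and use them in place of $Z$ there. On block $j$, multiply the $m_j$ observed increments by $\sqrt n$. Expand the result in the orthonormal basis proportional to $\cos(\pi q(i-\frac12)/m_j)$, for $0\le q<m_j$.

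The covariance matrix of the noise increments is $\gamma_j$ times the tridiagonal matrix with diagonal $(1,2,\dots,2,1)$ and off-diagonal entries $-1$. This basis diagonalizes it. The coefficients are therefore $z_{jq}=x_{jq}+e_{jq}$, where $x_{jq}$ comes from $X$, and the $e_{jq}$ are independent $\mathcal N(0,c_js_{jq})$ with
$$s_{jq}=4n\,\frac{\gamma_j}{c_j}\,\sin^2\frac{\pi q}{2m_j}.$$
The original data are a function of $(z_{jq})$ and of independent errors at the end points. So any estimator is a randomized estimator based on $(z_{jq})$.

Put $w_{jq}=\big((1+s_{jq})^2+\Lambda'-1\big)^{-1}$. With $x=s_{jq}^{1/2}\Lambda'^{-1/4}$, we have
$$\Lambda'w_{jq}=\frac1{x^4+2\Lambda'^{-1/2}x^2+1},\qquad\int_0^\infty\frac{dx}{x^4+2\Lambda'^{-1/2}x^2+1}=\frac\pi{4\zeta'}.$$
As $q$ varies, the mesh of the points $x$ tends to 0 and their range tends to infinity, because $\Lambda'=o(n^{2/3})$. Riemann approximation, dominated by means of $\sin t\ge2t/\pi$ on $[0,\pi/2]$, gives
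$$\sum_qw_{jq}\sim\frac{\sqrt{c_j/\gamma_j}}{4J\zeta'r'},\qquad\sum_qw_{jq}^2\asymp\frac1{\Lambda'r'}. \tag{A.16}$$

**(2) A two-parameter family.** Let $\beta_j=\sqrt{r'c_j\gamma_j}$ and $\delta_{jq}=\lambda\beta_jw_{jq}$, where $\lambda>0$ is fixed by $\sum_{j,q}\delta_{jq}^2=2$. By (A.16), $\lambda\asymp\sqrt{\Lambda'}$. Since $w_{jq}\le1/\Lambda'$, we get $\max\delta_{jq}=O(\sqrt{r'/\Lambda'})$.

Let $\theta$ have a compactly supported $C^1$ density $f_1$ with $I(f_1)\le\varepsilon V_J/64$, and be independent of $y$. Given $\theta$, let $X=\int\sigma\,d\widetilde W$, with $\sigma^2=c_j(1+\theta\beta_j)$ on block $j$.

Then $x_{jq}=\sqrt{c_j(1+\theta\beta_j)}\,\xi_{jq}$, where the $\xi_{jq}$ are Wiener integrals of orthonormal step functions bounded by $2\sqrt J$. We apply Section A.4 to the array $\delta_{jq}/(1+\theta\beta_j)$, which satisfies (A.12) uniformly in $\theta$. Call the resulting laws $\mathbb Q_\theta$ and $\mathbb Q_\theta^K$.

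Under $\mathbb Q_\theta$, given $y$, the $z_{jq}$ are independent centered Gaussian variables with variances
$$v_{jq}=c_j\big(1+s_{jq}+\theta\beta_j+\sqrt{\Lambda'-1}\,y\,\delta_{jq}\big)=c_j(1+s_{jq})(1+o(1)).$$

**(3) The Bayes risk.** Let $\partial$ be the derivative in $(\theta,y)$ along the direction $(1,-\sqrt{\Lambda'-1}/\lambda)$. The target $C_1$ is an affine function of $\theta$, with $\partial C_1\sim\sqrt{r'}\,V_J/8$. The van Trees inequality [9] bounds the Bayes risk of any estimator from below by $(\partial C_1)^2/\mathcal J$. Here $\mathcal J$ is the average Fisher information of the data in this direction, plus that of the prior:
$$\mathcal J=\frac12\,\mathbb E\sum_{j,q}\Big(\frac{\partial v_{jq}}{v_{jq}}\Big)^2+I(f_1)+\frac{\Lambda'-1}{\lambda^2}\,I(f_2).$$
We have
$$\partial v_{jq}=c_j\beta_j\big(1-(\Lambda'-1)w_{jq}\big)=c_j\beta_j(1+s_{jq})^2w_{jq},\qquad\lambda^{-2}=\tfrac12\sum_{j,q}\beta_j^2w_{jq}^2 .$$
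Therefore, by the definition of $w_{jq}$, (A.16) and $\zeta'\le1$,
$$\begin{aligned}\mathcal J&\le I(f_1)+\frac{1+\varepsilon+o(1)}2\sum_{j,q}\beta_j^2w_{jq}^2\big((1+s_{jq})^2+\Lambda'-1\big)\\&=I(f_1)+\frac{1+\varepsilon+o(1)}2\sum_{j,q}\beta_j^2w_{jq}\ \le\ \big(1+2\varepsilon+o(1)\big)\frac{V_J}{64\zeta'}.\end{aligned}$$
The Bayes risk is thus at least $\zeta'r'V_J/(1+2\varepsilon+o(1))$. By (A.15), this exceeds $(1-4\varepsilon)\alpha(S_n)V^0/\sqrt n$ for large $n$.

**(4) Return to the class.** Projecting an estimator on the range of $C_1$ over the support of $f_1$ can only reduce its loss. The loss is then at most $K_1r'$, where $K_1$ depends only on $c^0,\gamma^0$ and $\varepsilon$. Replacing $\mathbb Q_\theta$ by $\mathbb Q_\theta^K$ therefore changes the risk by at most $2K_1r'/K$.

Since $r'\le\sqrt2\,\alpha(S_n)/\sqrt n$, this is below $\varepsilon\alpha(S_n)V^0/\sqrt n$ for a large $K$, which does not depend on the sequence $S_n$. We also take $K$ large enough for (L-$K$) to hold. By Lemma A.3, the models $\mathbb Q^K_\theta$ then belong to the class described in the theorem. This proves Theorem 5.1. □

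**Proof of Corollary 5.2.** For (a), combine (4.3) with Theorem 5.1, applied to constants $c^0,\gamma^0$ for which $V^0$ is slightly smaller than $v$.

For (b), the same argument and $\alpha(S)\ge\max(1,S^{3/2}/\sqrt2)$ give the following. For large $K$ there is an $a>0$ such that, for every sequence $S_n''=o(n^{1/3})$ and all large $n$,
$$\mathcal R_n(S''_n,K,v)\ge a\,\max\big(1,S_n''^{\,3/2}\big)/\sqrt n .$$
Write $\mathcal R_n=\mathcal R_n(S_n,K,v)$. The classes increase with $S$, so $\mathcal R_n>0$ for large $n$. Suppose that $\mathcal R_n\to0$ along a subsequence, and put $S_n''=(n\mathcal R_n)^{1/3}$ there. Then $S_n''=o(n^{1/3})$, and eventually $S_n''\le S_n$. It follows that $\mathcal R_n\ge a\,\mathcal R_n^{1/2}$, a contradiction. □

### A.6. Proof of Theorem 5.3

Use step (1) of Section A.5 with $J=1$, and now let $w_q=(1+s_q)^{-2}$. Riemann approximation gives
$$\frac{2c^2\sqrt n}{\sum w_q}\to V,\qquad\frac{\sum w_q^2}{\sum w_q}\to\frac{\int_0^\infty(1+x^2)^{-4}dx}{\int_0^\infty(1+x^2)^{-2}dx}=\frac58 .$$
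Put
$$\Gamma_n=n^{1/4}\,\frac{\sum_qw_q\big(z_q^2-c(1+s_q)\big)}{\sum_qw_q}.$$
Under $\mathbb P_{n,0}$, Lyapunov's theorem gives $\Gamma_n\to\mathcal N(0,V)$ in law. A Taylor expansion shows that the log-likelihood ratio of $h$ against 0 is $h\Gamma_n/V-h^2/(2V)+o_P(1)$.

By (5.1), the pair $(n^{1/4}(T_n-c),\Gamma_n)$ is tight. Let $(T,\Gamma)$ be a subsequential limit. By Le Cam's third lemma [22] and (5.1), $T$ is a randomized estimator of $h$ based on $\Gamma\sim\mathcal N(h,V)$, with quadratic risk at most $V$ for every $h$. The estimator $\Gamma$ is admissible [17] and the loss is strictly convex, so $T=\Gamma$ almost surely. Hence
$$n^{1/4}(T_n-c)-\Gamma_n\to0\quad\text{in }\mathbb P_{n,0}\text{-probability}. \tag{A.17}$$

Now apply Section A.4, with $X=\sqrt c\,\widetilde W$ and $\delta_q=w_q(2/\sum w_q^2)^{1/2}$. For fixed $g$, the relative changes in the variances of the $z_q$ tend to 0 uniformly and have a bounded sum of squares. So the law of the data is contiguous to that under $\mathbb P_{n,0}$, and (A.17) still holds. Computing the mean of $\Gamma_n$ and using Lyapunov's theorem again, we find
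$$\Gamma_n\to\mathcal N\big(g\sqrt{5V/8},\ V\big)\quad\text{in law under }\mathbb Q_g .$$
Under $\mathbb Q$, the variable $n^{1/4}(T_n-c)$ therefore converges in law, and its limit has second moment $V(1+5(\Lambda'-1)/8)$.

Truncate the loss at $m$ and pass to $\mathbb Q^K$, at a cost of at most $2m/K$. Letting $K\to\infty$, then $m\to\infty$, then $\varepsilon\to0$ gives the first inequality of the theorem. For the second, put $x=\sqrt{\Lambda(S)}>1$ and note that
$$\Big(\frac{3+5x^2}8\Big)^2-\frac{x^2(1+x)}2=\frac{(x-1)^2(25x^2+18x+9)}{64}>0 .\quad\square$$

### A.7. Proof of Proposition 5.4

Let $P>0$ solve $P=\gamma P'/(P'+\gamma)$, where $P'=P+c/n$. Then $P\sim\sqrt{c\gamma/n}$. Let $X_0\sim\mathcal N(0,P')$, and define the steady-state Kalman filter by
$$\widehat X_{-1}=0,\qquad\widehat X_i=\widehat X_{i-1}+\frac{P'}{P'+\gamma}\,(Z_i-\widehat X_{i-1}).$$
For a real number $\beta$, consider the model with constant volatility and drift given by
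$$c_\beta=c-(2\beta+\beta^2/n)P,\qquad b_t=\beta\,(X_{i/n}-\widehat X_i)\quad\text{for }t\in[i/n,(i+1)/n).$$

We show by induction that $X_{i/n}-\widehat X_{i-1}$ is $\mathcal N(0,P')$ and independent of $Z_0,\dots,Z_{i-1}$. This holds for $i=0$. If it holds for $i$, Gaussian conditioning shows that $X_{i/n}-\widehat X_i$ is $\mathcal N(0,P)$ and independent of $Z_0,\dots,Z_i$. Then
$$X_{(i+1)/n}-\widehat X_i=(1+\beta/n)(X_{i/n}-\widehat X_i)+\sqrt{c_\beta}\,\Delta_{i+1}W$$
has variance $(1+\beta/n)^2P+c_\beta/n=P'$, which completes the induction.

The innovations $Z_i-\widehat X_{i-1}$ are thus i.i.d. $\mathcal N(0,P'+\gamma)$, and the law of the data does not depend on $\beta$. Moreover $\mathbb E\,\mathcal E=\beta^2P/c_\beta$.

Fix $\eta\in(0,1)$, and take the two values $\pm\beta$, with $\beta=(1-\eta)S_n\sqrt{c/P}$. As $S_n=o(n^{1/4})$, we have $c_{\pm\beta}\to c$, and $\mathbb E\,\mathcal E\le S_n^2$ in both models for large $n$. The two volatilities differ by $4\beta P$. So the average of the two risks of any estimator is at least
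$$(2\beta P)^2\sim(1-\eta)^2\,\frac{S_n^2V}{2\sqrt n}.$$

Finally, switch off the drift when $\int_0^t\mu^2ds$ reaches $KS_n^2$. This alters the data with probability at most $1/K$. For an estimator with values between the two volatilities, each risk changes by at most $(4\beta P)^2/K$. Letting $\eta\to0$ ends the proof. □
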